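# A Short Proof of Adaptive Event-Triggered Consensus with Discrete Communication and Control Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the result of Cheng, Lv, Li and Duan that identical stabilizable linear agents can reach consensus with discrete communication, discrete control updating and no global information about the graph. We give a short, self-contained proof for the same protocols. The key point is to treat the sampling error as a square-integrable disturbance and to measure dissipation by the growth of the actual adaptive gains. This removes the virtual gains and the six comparison lemmas of the original analysis. Consensus, convergence of the gains and absence of Zeno behavior are proved for fixed graphs that are undirected and connected, strongly connected, or spanned by a tree rooted at a leader with zero input. For detectable agents, the output-feedback results follow without a further Lyapunov function.

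## 1 Introduction

Agents in a network should communicate and update their inputs only at discrete instants, and should not need to know the whole graph. Cheng, Lv, Li and Duan [1] call this the problem of fully distributed consensus with discrete communication and control (FDCDCC). They solve it by combining sampled adaptive gains with a dynamic triggering rule. Their protocols are simple, but the analysis is long, because each sampling error is multiplied by a gain that is not known in advance to be bounded. The purpose of this paper is to prove the same theorems by a much shorter argument.

### 1.1 Literature Review

For continuous communication, adaptive consensus protocols were given in [4] for undirected graphs and in [5,6] for directed graphs. The latter papers add a quadratic function of the consensus error to the gain. An inequality suited to strongly connected graphs appears in [7]. Dynamic triggering rules were introduced in [8], and adaptive event-triggered protocols with continuously updated inputs were studied in [9].

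The closest work is [1]. Its proofs introduce virtual gains driven by the unsampled consensus error, and multiply them by the triggering variables inside the Lyapunov function. Six lemmas then control the differences between the virtual, actual and sampled quantities. A journal version appeared as [2], and a different protocol with a timer was proposed in [3]. We have seen only the abstracts of [2,3], so all comparisons and theorem numbers refer to [1]. We know of no earlier simplification of its proofs.

Our approach comes from high-gain adaptive stabilization [10], where one first bounds the gain and then reads off square-integrability from the adaptation law. French, Ilchmann and Ryan [11] showed, for a class of minimum-phase plants, that the feedback $u=-ky$, $\dot k=\|y\|^2$ tolerates $L_2$ disturbances. For networks with continuous communication, [12] also separates boundedness of the gains from convergence, and treats a decaying observer error as a disturbance.

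### 1.2 Main Contribution

We prove the main results of [1], namely its Theorems 1 and 2 for connected undirected graphs and its Theorem 3 for strongly connected graphs. The simplification has two sources.

First, we express the dissipation through the sampled signal, whose squared norm is exactly the derivative of the actual gain. No second family of gains is then needed.

Second, we allow the Lyapunov function to increase at an integrable rate and use it only to prove boundedness. The functions used for continuous communication in [4–6] then suffice, up to the choice of constants. Convergence follows in every case from one stable linear system with an $L_2$ input.

The leader-follower and output-feedback results, Theorems 6–8 of [1], follow in a few lines each. The restriction $\mu<2$ in the directed protocol also turns out to be unnecessary. We retain from [1] the exponential bounds on the triggering variable and the usual inter-event estimate, and prove both again.

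### 1.3 Organization of the Paper

Section 2 fixes the setting. Sections 3, 4 and 5 treat undirected graphs, directed graphs and output feedback. Section 6 compares the proofs, and Section 7 concludes. Three elementary lemmas are proved in the appendices.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\otimes$ for the Kronecker product. Symmetric matrices are ordered by definiteness. The space of square-integrable functions on $[0,\infty)$ is $L_2$. A vector without an agent index is the stack of the agents' vectors.

## 2 Problem Formulation

The network consists of $N\ge2$ agents

$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\tag{1}$$

with $x_i\in\mathbf R^n$, $u_i\in\mathbf R^p$ and $(A,B)$ stabilizable. The graph $\mathcal G$ is fixed. We set $a_{ij}=1$ if agent $i$ receives information from agent $j\ne i$, and $a_{ij}=0$ otherwise. The Laplacian $\mathcal L=[l_{ij}]$ has $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $j\ne i$.

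The consensus error $\xi_i=\sum_jl_{ij}x_j$ satisfies

$$\dot\xi_i=A\xi_i+B\sum_jl_{ij}u_j.\tag{2}$$

Every graph below contains a directed spanning tree, so the kernel of $\mathcal L$ consists of the constant vectors [13]. Hence $\xi\to0$ if and only if $x_i-x_j\to0$ for all $i,j$.

As in [1], take any $P>0$ with $AP+PA^T-BB^T<0$, and put $Q=P^{-1}$, $K=-B^TQ$ and $\Gamma=K^TK$. The condition on $P$ is equivalent to

$$QA+A^TQ<\Gamma.\tag{3}$$

In particular, the solution $Q>0$ of the Riccati equation $A^TQ+QA-QBB^TQ+I=0$ is admissible. The matrix $A+BK$ is Hurwitz, since $Q(A+BK)+(A+BK)^TQ=QA+A^TQ-2\Gamma<0$.

We say that a protocol *achieves FDCDCC* if the following hold for all initial states:

1. The solution exists on $[0,\infty)$ and has finitely many events in every bounded interval, so there is no Zeno behavior.
2. $x_i(t)-x_j(t)\to0$ for all $i,j$.
3. Every adaptive gain converges to a finite limit.

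## 3 FDCDCC for Undirected Graphs

Let $0=t_0^i<t_1^i<\cdots$ be the event instants of agent $i$. On $[t_k^i,t_{k+1}^i)$ it holds the values $\hat x_i=x_i(t_k^i)$ and $\hat d_i=d_i(t_k^i)$, where $d_i$ is its adaptive gain. Put $\tilde x_i=\hat x_i-x_i$, $\tilde d_i=\hat d_i-d_i$ and $\hat\xi_i=\sum_jl_{ij}\hat x_j$. The controller of [1] is

$$u_i=g_iK\hat\xi_i,\qquad \dot d_i=\|K\hat\xi_i\|^2,\qquad d_i(0)\ge1,\tag{4}$$

and its triggering rule is

$$t_{k+1}^i=\inf\left\{t>t_k^i:\ \|M\tilde x_i\|^2\ge\gamma_i\varepsilon_i\ \text{ or }\ |\tilde d_i|\ge\theta_1e^{-\theta_2(t-t_k^i)}\right\},\tag{5}$$

$$\dot\varepsilon_i=-k_i\varepsilon_i-\sigma_i\|M\tilde x_i\|^2.\tag{6}$$

The constants $\gamma_i,k_i,\sigma_i,\varepsilon_i(0),\theta_1,\theta_2$ are arbitrary positive numbers. For undirected graphs the choice is

$$g_i=\hat d_i,\qquad M=K,\tag{7}$$

so that $\|M\tilde x_i\|^2=\tilde x_i^T\Gamma\tilde x_i$.

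**Theorem 1** (Theorems 1 and 2 of [1]). *If $\mathcal G$ is undirected and connected, the protocol (4)–(7) achieves FDCDCC.*

Two lemmas, proved in Appendix A, will serve for all the theorems. They hold for $M=K$ or $M=I_n$, and for any scalars $g_i$ that are functions of the held values. Write

$$w_i=K\xi_i,\qquad \hat w_i=K\hat\xi_i,\qquad\text{so that}\quad \dot d_i=\|\hat w_i\|^2.$$

**Lemma 1.** *The system (1), (4)–(6) has a unique solution on an interval $[0,T)$, with finitely many events in each compact subinterval. Either $T=\infty$ or the events accumulate at $T$. There is a function $\omega(t)=c_0e^{-\nu t}$, with $c_0,\nu>0$, such that on $[0,T)$*

$$\|M(\hat\xi_i-\xi_i)\|\le\omega,\qquad \|\hat w_i-w_i\|\le\omega,\qquad 1\le\hat d_i\le d_i\le\hat d_i+\theta_1.\tag{8}$$

**Lemma 2.** *If all $\xi_i$, $d_i$ and $g_i$ are bounded on $[0,T)$, the protocol achieves FDCDCC.*

Put $\Omega=\int_0^\infty\omega^2dt<\infty$. By (8) and the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$,

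$$\tfrac12\dot d_i-\omega^2\le\|w_i\|^2\le2\dot d_i+2\omega^2.\tag{9}$$

The Lyapunov functions below depend only on $x$ and $d$. They are therefore continuous across events, and their derivatives are taken between events.

**Proof of Theorem 1.** Let $\lambda_2$ and $\lambda_N$ be the smallest and largest positive eigenvalues of $\mathcal L$. Set $\alpha=\theta_1+2/\lambda_2$ and

$$V_1=x^T(\mathcal L\otimes Q)x+\frac12\sum_i(d_i-\alpha)^2.$$

Since $\mathcal L$ is symmetric and $QB=-K^T$,

$$\dot V_1=x^T[\mathcal L\otimes(QA+A^TQ)]x-2\sum_i\hat d_iw_i^T\hat w_i+\sum_i(d_i-\alpha)\dot d_i.$$

By (3), the inequality $0\le\mathcal L\le\mathcal L^2/\lambda_2$, and (9), the first term is at most

$$\frac1{\lambda_2}\sum_i\|w_i\|^2\le\frac2{\lambda_2}\sum_i(\dot d_i+\omega^2).$$

For the second term, (8) gives

$$-2\hat d_iw_i^T\hat w_i\le\hat d_i\left(\|\hat w_i-w_i\|^2-\|\hat w_i\|^2\right)\le d_i\omega^2-(d_i-\theta_1)\dot d_i.$$

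The multiples of $\dot d_i$ cancel by the choice of $\alpha$, leaving

$$\dot V_1\le\omega^2\sum_i(d_i+\alpha).\tag{10}$$

Each $d_i$ is nondecreasing, so integration gives, for all $t<T$,

$$\frac12\sum_i(d_i(t)-\alpha)^2\le V_1(t)\le V_1(0)+\Omega\sum_i(d_i(t)+\alpha).$$

The left side is quadratic in the gains and the right side is linear. Hence the $d_i$ are bounded, and so are $g_i=\hat d_i$ and $V_1$. Finally,

$$\xi^T(I_N\otimes Q)\xi=x^T(\mathcal L^2\otimes Q)x\le\lambda_NV_1,$$

so $\xi$ is bounded and Lemma 2 applies. ∎

## 4 FDCDCC for Directed Graphs

### 4.1 The Case of Strongly Connected Graphs

For directed graphs, the protocol of [1] is (4)–(6) with

$$g_i=\mu(\hat d_i+\rho_i),\qquad \rho_i=\hat\xi_i^TQ\hat\xi_i,\qquad M=I_n,\tag{11}$$

where [1] assumes $0<\mu<2$.

**Theorem 2** (Theorem 3 of [1], for all $\mu>0$). *If $\mathcal G$ is strongly connected and $\mu>0$, the protocol (4)–(6), (11) achieves FDCDCC.*

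The graph enters through a qualitative form of the inequality in [7], proved in Appendix B.

**Lemma 3.** *If $\mathcal G$ is strongly connected, there are $\lambda>0$ and a vector $r$ with positive entries such that $r^T\mathcal L=0$ and, with $R=\mathrm{diag}(r_1,\dots,r_N)$,*

$$s^TR\mathcal Ls\ge\lambda\|s\|^2\quad\text{for all }s\in\mathbf R^N\text{ with }\min_is_i\le0\le\max_is_i.$$

**Proof of Theorem 2.** Define

$$h_i=d_i+\xi_i^TQ\xi_i\ge1,\qquad z_i=h_iw_i.$$

Thus $\mu z_i$ is the input that agent $i$ would apply without sampling. We have $\sum_i(r_i/h_i)z_i=K\sum_ir_i\xi_i=0$, and the weights $r_i/h_i$ are positive. Lemma 3 therefore applies to each of the $p$ coordinates of $z_1,\dots,z_N$, and yields

$$z^T(R\mathcal L\otimes I_p)z\ge\lambda\|z\|^2.\tag{12}$$

Below, $c,c_1,c_2$ are positive constants independent of $t$ and of the number $\alpha$ chosen at the end. The value of $c$ may change from line to line.

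Write $u_i=\mu(z_i+\delta_i)$. Since $\rho_i-\xi_i^TQ\xi_i=(\hat\xi_i-\xi_i)^TQ(\hat\xi_i+\xi_i)$,

$$\delta_i=\tilde d_i\hat w_i+\left[(\hat\xi_i-\xi_i)^TQ(\hat\xi_i+\xi_i)\right]\hat w_i+h_i(\hat w_i-w_i).$$

By (8) and the boundedness of $\omega$, each of $\xi_i$, $\hat\xi_i$ and $\hat w_i$ has norm at most $c\sqrt{h_i}$. Hence $\|\delta_i\|\le\theta_1\|\hat w_i\|+c\,\omega h_i$, and

$$\|\delta_i\|^2\le c\,(\dot d_i+\omega^2h_i^2).\tag{13}$$

Now take

$$V_2=\frac12\sum_i\left[r_ih_i^2+(d_i-\alpha)^2\right].$$

Equations (2) and (3) give $\dot h_i\le\dot d_i+\|w_i\|^2-2w_i^T\sum_jl_{ij}u_j$. Therefore

$$\dot V_2\le\sum_i\left[r_ih_i(\dot d_i+\|w_i\|^2)+(d_i-\alpha)\dot d_i\right]-2\mu z^T(R\mathcal L\otimes I_p)(z+\delta).$$

By (12) and Young's inequality,

$$-2\mu z^T(R\mathcal L\otimes I_p)(z+\delta)\le-\mu\lambda\sum_ih_i^2\|w_i\|^2+\frac{\mu\|R\mathcal L\|^2}{\lambda}\|\delta\|^2.$$

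Apply (9) to both occurrences of $\|w_i\|^2$, and (13) to $\delta$. Since $1\le d_i\le h_i$, we obtain

$$\dot V_2\le\sum_i\left(c_1h_i-\frac{\mu\lambda}2h_i^2-\alpha\right)\dot d_i+c\,\omega^2\sum_ih_i^2.$$

For $\alpha=c_1^2/(2\mu\lambda)$, the quadratic in parentheses is nonpositive for every value of $h_i$. As $\dot d_i\ge0$, it follows that

$$\dot V_2\le c_2\,\omega^2V_2.\tag{14}$$

Thus $V_2(t)\le V_2(0)e^{c_2\Omega}$ on $[0,T)$. Every $h_i$ is bounded, and hence so are $\xi_i$, $\hat\xi_i$, $d_i$ and $g_i$. Lemma 2 applies. ∎

**Remark 1.** In [1], the Lyapunov inequality for this case is obtained only after some time $T_0$, so the solution must first be known to reach $T_0$. Inequality (14) holds from $t=0$, and global existence is part of the conclusion.

### 4.2 The Case of Leader-Follower Directed Graphs

**Assumption 1.** Agent 1, the leader, receives no information, has $u_1=0$, and is the root of a directed spanning tree of $\mathcal G$.

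The followers use (4)–(6), (11). The leader has no adaptive gain. It broadcasts according to (6) and the first condition in (5), with $M=I_n$.

**Theorem 3** (Theorem 6 of [1], for all $\mu>0$). *Under Assumption 1, this protocol achieves FDCDCC for every $\mu>0$.*

**Proof.** Give the leader the dummy gain $d_1\equiv1$. Since $\xi_1=\hat\xi_1=0$, it then obeys (4)–(6), (11) like every other agent. The proof of Theorem 2 used strong connectivity only to obtain (12), so it suffices to establish that inequality.

Add an edge from every follower to the leader. The new graph is strongly connected, and its Laplacian $\mathcal L'$ differs from $\mathcal L$ only in the first row. Take $R$ and $\lambda$ from Lemma 3 for $\mathcal L'$. Because $z_1=0$, the first row contributes nothing, and the sign condition of Lemma 3 holds in each coordinate. Hence

$$z^T(R\mathcal L\otimes I_p)z=z^T(R\mathcal L'\otimes I_p)z\ge\lambda\|z\|^2.\qquad∎$$

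## 5 Output-Feedback Based FDCDCC

Suppose that $(A,C)$ is detectable, and choose $F$ with $A+FC$ Hurwitz. In the output-feedback protocols of [1], each agent runs the observer

$$\dot v_i=Av_i+Bu_i+F(Cv_i-y_i)$$

and samples $v_i$ in place of $x_i$. That is, with $\hat v_i=v_i(t_k^i)$, the error $\tilde x_i$ in (5) and (6) is replaced by $\tilde v_i=\hat v_i-v_i$, and $\hat\xi_i$ now means $\sum_jl_{ij}\hat v_j$. We keep $\xi_i=\sum_jl_{ij}x_j$ for the true consensus error.

**Theorem 4** (containing Theorems 7 and 8 of [1]). *If $A+FC$ is Hurwitz, Theorems 1–3 hold, under their respective assumptions, for the corresponding output-feedback protocols and all initial observer states.*

**Proof.** The error $e_i=v_i-x_i$ satisfies $\dot e_i=(A+FC)e_i$, so $e_i$ and $\dot e_i$ decay exponentially whatever the input. The proof of Lemma 1 constructs the solution as before and shows that $M\tilde v_i$ decays exponentially. Since

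$$\hat\xi_i-\xi_i=\sum_jl_{ij}(\tilde v_j+e_j),$$

the bounds (8) hold with new constants $c_0,\nu>0$.

In the proof of Lemma 2, the inter-event estimate now needs a bound on $\dot v_i=\dot x_i+\dot e_i$. This follows from the bound on $\dot x_i$ obtained there. The proofs of Theorems 1–3 use the sampling rule only through Lemmas 1 and 2, so they apply unchanged. ∎

## 6 Discussions

The table shows what has replaced each part of the original argument.

| Step | In [1] | Here |
|---|---|---|
| Sampling errors | Virtual gains and Lemmas 10–15 | Pointwise bounds (8), (9), (13) |
| Lyapunov functions | Contain products of virtual gains and triggering variables | Depend only on $x$ and $d$ |
| Directed estimate | For $t>T_0$ and $0<\mu<2$ | For $t\ge0$ and $\mu>0$ |
| Convergence | Barbalat's lemma | A Hurwitz system with an $L_2$ input |
| Leader-follower graphs | Proof omitted | Added edges in Lemma 3 |
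| Output feedback | A further Lyapunov function; directed proof omitted | A change of $\omega$ |

The graph-dependent constants $\lambda_2$, $\lambda$, $r_i$ and $\alpha$ occur only in the analysis, so the protocols remain fully distributed. As in [1], excluding Zeno behavior means excluding the accumulation of events in finite time. We do not claim a positive lower bound on the inter-event times over the whole half-line.

## 7 Conclusion

For the triggering rule of [1], the stability analysis needs only that the sampling error decays exponentially and that the held gain lags the actual gain by a bounded amount. One differential inequality for each protocol, (10) or (14), then bounds the gains and the consensus error. Boundedness in turn excludes Zeno behavior and gives consensus for the three classes of graphs considered, with state or output feedback.

## Appendix A. Proofs of the Lemmas in Section 3

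**Proof of Lemma 1.** Between consecutive events of the network, all $u_i$ and $\dot d_i$ are constant. The solution therefore exists uniquely up to the next event. Rule (5) keeps $\|M\tilde x_i\|^2\le\gamma_i\varepsilon_i$, so (6) gives $-(k_i+\sigma_i\gamma_i)\varepsilon_i\le\dot\varepsilon_i\le-k_i\varepsilon_i$. Hence

$$\varepsilon_i(0)e^{-(k_i+\sigma_i\gamma_i)t}\le\varepsilon_i(t)\le\varepsilon_i(0)e^{-k_it}.\tag{15}$$

The thresholds in (5) are thus positive. After the resets at an event, every error is strictly below its threshold, so the next event comes strictly later. Let $T$ be the limit of the event instants, or $T=\infty$ if there are finitely many.

By (15), $\|M\tilde x_j\|\le\sqrt{\gamma_j\varepsilon_j(0)}\,e^{-k_jt/2}$. Since $\hat\xi_i-\xi_i=\sum_jl_{ij}\tilde x_j$ and $M\in\{K,I_n\}$, the first two bounds in (8) hold with $\nu=\frac12\min_jk_j$ and $c_0$ large enough. The last holds because $d_i$ is nondecreasing, $d_i(0)\ge1$, and (5) keeps $|\tilde d_i|\le\theta_1$. ∎

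**Proof of Lemma 2.** By (8), $\hat w_i$ is bounded, and hence so are $u_i$ and $\dot d_i$.

Suppose that $T<\infty$. Then (1) shows that $x_i$ and $\dot x_i$ are bounded on $[0,T)$. After each event of agent $i$, the errors $\tilde x_i$ and $\tilde d_i$ therefore grow from zero at a uniformly bounded rate. By (15), both thresholds in (5) have positive lower bounds on $[0,T)$. So the inter-event times of each agent have a positive lower bound, and events cannot accumulate at $T$. This contradicts Lemma 1, and thus $T=\infty$.

Each $d_i$ is bounded and nondecreasing, so it converges, and $\int_0^\infty\|\hat w_i\|^2dt=d_i(\infty)-d_i(0)$ is finite. Hence $u_i=g_i\hat w_i\in L_2$, and $w_i\in L_2$ by (8). Rewrite (2) as

$$\dot\xi_i=(A+BK)\xi_i+f_i,\qquad f_i=B\Big(\sum_jl_{ij}u_j-w_i\Big)\in L_2.$$

Since $A+BK$ is Hurwitz, there are $b,c>0$ such that

$$\|\xi_i(t)\|\le ce^{-bt}+c\int_0^te^{-b(t-\tau)}\|f_i(\tau)\|\,d\tau.$$

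Split the integral at $t/2$. By the Cauchy–Schwarz inequality it is at most

$$(2b)^{-1/2}\left(e^{-bt/2}\|f_i\|_{L_2}+\|f_i\|_{L_2[t/2,\infty)}\right),$$

which tends to zero. Hence $\xi\to0$. ∎

## Appendix B. Proof of the Lemma in Section 4

**Proof of Lemma 3.** The matrix $I_N-\mathcal L/N$ is stochastic and irreducible. By the Perron–Frobenius theorem it has a stationary vector $r$ with positive entries, so $r^T\mathcal L=0$.

Multiply the identity $2s_i(s_i-s_j)=(s_i-s_j)^2+s_i^2-s_j^2$ by $r_ia_{ij}$ and sum over $i,j$. The terms $s_i^2-s_j^2$ contribute $r^T\mathcal L[s_1^2,\dots,s_N^2]^T=0$, so

$$2s^TR\mathcal Ls=\sum_{i,j}r_ia_{ij}(s_i-s_j)^2.$$

By connectivity, this is positive unless $s$ is constant. The unit vectors with $\min_is_i\le0\le\max_is_i$ form a compact set containing no constant vector. Take $\lambda>0$ to be the minimum of $s^TR\mathcal Ls$ on this set. ∎

## References

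[1] B. Cheng, Y. Lv, Z. Li, and Z. Duan. Discrete communication and control updating in event-triggered consensus. arXiv:2210.17313, 2022.

[2] B. Cheng, Y. Lv, Z. Li, and Z. Duan. Discrete communication and control updating in adaptive dynamic event-triggered consensus. *IEEE Trans. Autom. Control*, 69(1):347–354, 2024.

[3] Hybrid adaptive event-triggered consensus control with intermittent communication and control updating. *J. Syst. Sci. Complex.*, doi:10.1007/s11424-024-3563-8.

[4] Z. Li, W. Ren, X. Liu, and L. Xie. Distributed consensus of linear multi-agent systems with adaptive dynamic protocols. *Automatica*, 49(7):1986–1995, 2013.

[5] Y. Lv, Z. Li, Z. Duan, and G. Feng. Novel distributed robust adaptive consensus protocols for linear multi-agent systems with directed graphs and external disturbances. arXiv:1511.01331, 2015.

[6] Y. Lv, Z. Li, Z. Duan, and J. Chen. Distributed adaptive output feedback consensus protocols for linear systems on directed graphs with a leader of bounded input. *Automatica*, 74:308–314, 2016.

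[7] J. Mei, W. Ren, and J. Chen. Distributed consensus of second-order multi-agent systems with heterogeneous unknown inertias and control gains under a directed graph. *IEEE Trans. Autom. Control*, 61(8):2019–2034, 2016.

[8] A. Girard. Dynamic triggering mechanisms for event-triggered control. *IEEE Trans. Autom. Control*, 60(7):1992–1997, 2015.

[9] B. Cheng and Z. Li. Fully distributed event-triggered protocols for linear multi-agent networks. *IEEE Trans. Autom. Control*, 64(4):1655–1662, 2019.

[10] J. C. Willems and C. I. Byrnes. Global adaptive stabilization in the absence of information on the sign of the high frequency gain. In *Analysis and Optimization of Systems*, Springer, 1984.

[11] M. French, A. Ilchmann, and E. P. Ryan. Robustness in the graph topology of a common adaptive controller. *SIAM J. Control Optim.*, 45:1736–1757, 2006.

[12] A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh. Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2602.10523, 2026.

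[13] W. Ren and R. W. Beard. Consensus seeking in multiagent systems under dynamically changing interaction topologies. *IEEE Trans. Autom. Control*, 50(5):655–661, 2005.
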